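# THE OPTIMAL EXPONENT OF FIRST-ORDER CONVEX MINIMIZATION WITH HÖLDER HESSIANS IN UMD SPACES

Claude

*Autonomous unpublished manuscript*

The Nemirovskii–Nesterov error bound $O(N^{-(\sigma-1+\sigma/p)})$, known for convex functions of smoothness $1<\sigma\le2$, is extended to $2<\sigma<3p/(p+1)$ in every UMD space of cotype $p$, using only values and gradients. For $3p/(p+1)<\sigma\le3$ the error is $O(N^{-2})$. Lower bounds then give the best exponent of deterministic methods in each infinite-dimensional UMD space. An example shows that uniform convexity of the space is not enough for the extension.

## Introduction.

Consider the problem
$$\min\{f(x)\mid x\in E\},\tag{1}$$
where $E$ is a reflexive real Banach space and $f$ is a convex function that attains its minimum. A method learns about $f$ by calling an oracle that returns $f(x)$ and $f'(x)$. We seek bounds, independent of dimension, on the error in $f$ after $N$ calls.

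Theorem 1 of Nemirovskii and Nesterov /1/ concerns $r$-smooth spaces, whose model is $L_p$ with $p=r/(r-1)\ge2$. If $f'$ is Hölder continuous with exponent $\sigma-1\in(0,1]$, it gives the error $O(N^{-\omega(\sigma)})$, where
$$\omega(\sigma)=\sigma-1+\sigma/p.\tag{2}$$
In $L_p$ this exponent is exact /2/. Later work produced methods that need no knowledge of $\sigma$ /3, 4/, and methods for which distance and smoothness are measured in different norms /5/.

The theorem stops at $\sigma=2$, with exponent $1+2/p$. In Hilbert space it has to stop there, because quadratic functions already force an error of order $N^{-2}$ /6/. For $p>2$ the literature offers two ways of going further. One is to strengthen the oracle: if Hessians are supplied, (2) is attained for $2<\sigma\le3$, and it is optimal in $\ell_p$ up to logarithms /7/. The other is to assume that one diagonal (or similarly structured) quadratic form majorizes all the Hessians; adaptive preconditioning then gives $N^{-2}$ up to logarithms /8–10/. Smoothness does not imply this assumption. For example, $\|x\|^p$ on $\ell_p$, $2<p\le3$, has a Hölder Hessian, but its Hessians at the coordinate vectors have no common bounded majorant.

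We need neither of these. Let $E$ be a UMD space of cotype $p$, such as $L_p$ or the Schatten class $S_p$, $2\le p<\infty$. Let $f''$ be Hölder continuous with exponent $\sigma-2\in(0,1]$. Our first-order method has error
$$O\big(N^{-\min\{\omega(\sigma),\,2\}}\big),$$
with an extra factor $\ln^2N$ at the single value $\sigma=3p/(p+1)$ where $\omega(\sigma)=2$ (Theorem 1). Thus formula (2) stays in force until it reaches the Hilbert exponent. In infinite-dimensional $L_p$, below this threshold, Hessians cannot improve the order of convergence of deterministic methods at all (Theorem 2). The general construction contains an existence argument, which is made explicit for subspaces of $L_p$. Some hypothesis beyond that of /1/ is necessary: in certain $r$-smooth spaces the exponent $1+2/p$ cannot be improved even for quadratic functions (Theorem 3).

The method is a variant of Lan's accelerated level method /4/, with the radius enlarged as in /11/ and a doubled step resembling that of /12/. Treating a level method as a problem of following nested convex sets comes from /5, 13/. Minimax arguments and the UMD property were used for online learning in /14/, and the weights in Lemma 2 are modelled on AdaGrad /15/. Estimating a family of operators through a dyadic expansion is an idea from /16/. The main new step is Lemma 3. It shows that convexity of $f$ makes the Hessians along the trajectory almost a convex function of time, on all scales at once.

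We write $f^*$ for the optimal value, $\rho(x)$ for the distance from $x$ to the solution set, and $U_R=\{x:\|x\|\le R\}$. For a symmetric bilinear form $Q$ we put $Q[v]=Q(v,v)$. For $0<\nu,\mu\le1$, the classes $C^{1,\nu}(E)$ and $C^{2,\mu}(E)$ and the least constants $L(f)$, $M(f)$ are defined by
$$\|f'(x)-f'(y)\|_*\le L(f)\|x-y\|^\nu,\qquad \|f''(x)-f''(y)\|\le M(f)\|x-y\|^\mu,$$
respectively. From now on $\sigma=2+\mu$. For $f\in C^{2,\mu}(E)$,
$$\big|f(x+v)-f(x)-\langle f'(x),v\rangle-\tfrac12f''(x)[v]\big|\le\tfrac12M(f)\|v\|^\sigma.\tag{3}$$
We also use the power-mean inequality: for $x_1,\dots,x_J\ge0$, $a>0$ and $1\le s\le\infty$,
$$\|(x_1^a,\dots,x_J^a)\|_{\ell_s}\le J^{(1/s-a)_+}(x_1+\dots+x_J)^a.\tag{4}$$

## 1. Minimization by values and gradients.

**1.** Fix $2\le p<\infty$. Let $(d_k)$ range over the finite $E$-valued martingale difference sequences on finite probability spaces, and let $\varepsilon_k$ be random signs, independent of each other and of $(d_k)$. Our conditions on the space are
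$$\sum_k\mathbb E\|d_k\|^p\le\beta\,\mathbb E\Big\|\sum_kd_k\Big\|^p,\tag{1.1}$$
$$\mathbb E\Big\|\sum_k\varepsilon_kd_k\Big\|^p\le\beta\,\mathbb E\Big\|\sum_kd_k\Big\|^p.\tag{1.2}$$

In /1/, $E$ is called $r$-smooth if $V(\varphi)=\|\varphi\|_*^r/r$ belongs to $C^{1,r-1}(E^*)$; put $c_E=L(V)$. Passing to conjugate functions, with $p=r/(r-1)$, gives
$$\|x+h\|^p\ge\|x\|^p+\langle\varphi,h\rangle+c_E^{1-p}\|h\|^p$$
for a subgradient $\varphi$ of $\|\cdot\|^p$ at $x$. Summing along a martingale shows that every $r$-smooth space satisfies (1.1).

UMD spaces are those in which (1.2) holds for every fixed choice of signs; the property does not depend on $p$. Cotype $p$ means that $\sum\|x_k\|^p\le\mathrm{const}\cdot\mathbb E\|\sum\varepsilon_kx_k\|^p$. Hence a UMD space of cotype $p$ satisfies both conditions. Closed subspaces of $L_p$ and $S_p$ are examples. For these facts, and for the inequalities of Doob and Khintchine and the contraction principle used below, see /17/.

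In this section $C$ denotes constants depending only on $p,\beta,\nu,\mu$.

**2.** Let $n$ be a power of two. A *selection rule* of length $n$ assigns a point $z_k\in K_k$ to each history
$$U_R=K_0\supset K_1\supset\dots\supset K_k,\qquad0\le k\le n,$$
of non-empty closed convex sets. Put $u_k=z_k-z_{k-1}$.

For $J=1,2,4,\dots,n$, let $\mathcal I_J$ be the partition of $[0,n]$ into $J$ equal intervals. For $I=[a,b]\in\mathcal I_J$ put
$$o_I=\max_{a\le k\le b}\|z_k-z_a\|,\qquad w_J=\big(1+\log_2\min\{J,n/J\}\big)^2.$$

**Lemma 1.** *Under (1.1) there is a rule such that, along every history of length $n$,*
$$\sum_{I\in\mathcal I_J}o_I^p\le Cw_JR^p\quad\text{for all }J.\tag{1.3}$$
*If (1.2) also holds, the rule can be chosen so that, in addition,*
$$\mathbb E\Big\|\sum_{k=1}^n\varepsilon_ku_k\Big\|^p\le CR^p.\tag{1.4}$$

*Proof.* Take $R=1$ and put
$$\Phi(z_0,\dots,z_n)=\sum_Jw_J^{-1}\sum_{I\in\mathcal I_J}o_I^p+\mathbb E\Big\|\sum_k\varepsilon_ku_k\Big\|^p,$$
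omitting the last term if (1.2) is not assumed. This function is convex and continuous, hence weakly lower semicontinuous.

Let $(z_k)$ be a martingale with values in $U_1$. Doob's inequality gives $\mathbb Eo_I^p\le C\,\mathbb E\|z_b-z_a\|^p$. By (1.1), (1.2) and $\sum_Jw_J^{-1}<4$, we get $\mathbb E\Phi\le C'$, where $C'$ depends only on $p$ and $\beta$.

The set of all rules is a product of weakly compact convex sets, so it is compact and convex. It therefore suffices to find a rule with $\Phi\le C'$ on any given finite family of histories of length $n$. By the minimax theorem, it suffices to find, for each probability distribution on this family, a rule with $\mathbb E\Phi\le C'$.

Choose a point $\zeta\in K_n$ for each history in the family. Put $z_k=\mathbb E(\zeta\mid K_1,\dots,K_k)$ on histories of positive probability, and choose $z_k\in K_k$ arbitrarily on the others. Since $\zeta\in K_k$ and $K_k$ is convex, this is a rule. Its points form a martingale in $U_1$, so $\mathbb E\Phi\le C'$. ∎

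**Lemma 2.** *Let $E$ be a closed subspace of $L_p$, $p>2$. Put $S_k=(u_1^2+\dots+u_k^2)^{1/2}$ pointwise, with $S_{-1}=S_0=0$, and*
$$\Psi_k(z)=\int\big(|z|^p+S_k^{p-2}z^2\big).$$
*Then the rule $z_k=\operatorname{argmin}\{\Psi_{k-1}(z)\mid z\in K_k\}$ satisfies (1.3) and (1.4).*

*Proof.* Take $R=1$ and put $\psi_k=\Psi_{k-1}(z_k)$, so that $\psi_0=0$. For $j>k$ the midpoint of $z_k$ and $z_j$ lies in $K_k$. The functions $\Psi_k$ increase with $k$, so Clarkson's inequality gives
$$\psi_j-\psi_k\ge\Psi_{k-1}(z_j)-\Psi_{k-1}(z_k)\ge2^{1-p}\|z_j-z_k\|^p+\tfrac12\int S_{k-1}^{p-2}(z_j-z_k)^2.\tag{1.5}$$
With $u_0=0$, we have pointwise
$$S_{k+1}^p-S_k^p\le\tfrac p2S_{k+1}^{p-2}u_{k+1}^2\le C\big(S_{k-1}^{p-2}u_{k+1}^2+|u_k|^p+|u_{k+1}|^p\big).$$
Integrate, sum over $k$, and apply (1.5) with $j=k+1$. Together with Hölder's inequality this yields
$$\|S_n\|^p\le C\psi_n\le C(1+\|S_n\|^{p-2}).$$
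Hence $\|S_n\|\le C$ and $\psi_n\le C$. Now (1.4) follows from Khintchine's inequality, and (1.3) from $o_I^p\le2^{p-1}(\psi_b-\psi_a)$. ∎

**3.** The method $\mathfrak M(\bar x,\bar R)$ has two parameters: a starting point $\bar x$ and a guess $\bar R>0$ for $\rho(\bar x)$. We place the origin at $\bar x$. The method uses rules satisfying (1.3), and also (1.4) when (1.2) holds.

Its basic unit is a *run* with data $(y,R,\Delta,n)$, where $y\in U_{3R}$, $\Delta>0$, and $n$ is a power of two.

*Step 0.* Put $y_0=y$, $\hat f=f(y)-\Delta$, $K_0=U_R$. Take $z_0$ from the rule of length $n$.

*Step 1.* For $k=1,\dots,n$, with $\alpha_k=1/(2n-k+1)$, do the following.

a) Call the oracle at $x_k=(1-\alpha_k)y_{k-1}+\alpha_kz_{k-1}$, and put
$$g_k=f'(x_k),\qquad l_k(z)=f(x_k)+\langle g_k,z-x_k\rangle,\qquad K_k=\{z\in K_{k-1}\mid l_k(z)\le\hat f\}.$$
If $K_k$ is empty, the run ends with a *certificate* that $f>\hat f$ on $U_R$.

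b) Otherwise take $z_k$ from the rule, and put
$$\theta_k=-\operatorname{sign}\langle g_k,u_k\rangle,\qquad\tilde z_k=z_k+\theta_ku_k,\qquad y_k=(1-\alpha_k)y_{k-1}+\alpha_k\tilde z_k.\tag{1.6}$$
Call the oracle at $y_k$. If $f(y_k)\le f(y)-\Delta/4$, the run ends with a *descent*.

A run that completes $n$ iterations with neither outcome is a *failure*. All the points $y_k$ lie in $U_{3R}$.

The procedure $\mathfrak P(y,R,\Delta)$ makes runs of lengths $n=1,2,4,\dots$ until one does not fail. After a descent it replaces $y$ by $y_k$ and starts again from $n=1$. After a certificate it returns the current point $y'$. Thus
$$y'\in U_{3R},\qquad f(y')\le f(y),\qquad f(y')\le\min_{U_R}f+\Delta.\tag{1.7}$$

The method stops at once if $f'(0)=0$. Otherwise it proceeds in *stages*, starting from $(y,R,\gamma)=(0,\bar R,\|f'(0)\|_*)$. A stage computes
$$\Delta=\gamma R/16,\qquad y'=\mathfrak P(y,R,\Delta),\qquad y''=\mathfrak P(y',4R,\Delta).$$
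The next triple is $(y'',4R,\gamma)$ if $f(y'')<f(y')-\Delta$, and $(y',R,\gamma/2)$ otherwise. The result $\bar y_N$ is the best of the first $N$ points at which the oracle is called.

**4.** Put
$$\varkappa(t)=\begin{cases}t^{-\omega(\sigma)},&\sigma<3p/(p+1),\\ t^{-2}\ln^2(et),&\sigma=3p/(p+1),\\ t^{-2},&\sigma>3p/(p+1).\end{cases}$$

**Theorem 1.** *Let $E$ satisfy (1.1). Let $f=f_1+f_2$ attain its minimum, where $f_1\in C^{1,\nu}(E)$ and $f_2\in C^{2,\mu}(E)$ are convex. If $f_2\ne0$, assume (1.2) as well. Put $L=L(f_1)$, $A=\|f_2''(\bar x)\|$, $M=M(f_2)$, $R_*=\max\{\bar R,\rho(\bar x)\}$, and*
$$\Theta(t,R)=LR^{1+\nu}t^{-\omega(1+\nu)}+AR^2t^{-2}+MR^\sigma\varkappa(t).$$
*Then, for all $N\ge\max\{1,C\ln(R_*/\bar R)\}$,*
$$f(\bar y_N)-f^*\le C\,\Theta(N,R_*).\tag{1.8}$$

*Notes.* 1. For $f_2=0$ and $\bar R\ge\rho(\bar x)$, (1.8) is the estimate of /1/, up to its constant, in every $r$-smooth space. The new content is the contribution of $f_2$.

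2. The method knows neither the decomposition of $f$ nor any of $\nu,\mu,L,A,M,N$.

3. Only oracle calls are counted. Choosing $z_k$ requires none, but even in Lemma 2 it costs more arithmetic than an iteration of the method in /1/.

**5.** The theorem rests on the following statement.

**Lemma 3.** *Under the assumptions of Theorem 1, if a run with data $(y,R,\Delta,n)$ fails, then $\Delta\le C\,\Theta(n,R)$.*

*Proof.* Write $\Theta=\Theta(n,R)$ and put
$$v_k=u_k/n,\qquad H_i=f_2''(y_i),\qquad T_k=\max_{0\le i\le n}H_i[v_k],$$
$$W_k=T_k+L\|v_k\|^{1+\nu}+M\|v_k\|^\sigma,\qquad T=\sum_kT_k,\qquad W=\sum_kW_k.$$
Let $\chi=(1-\sigma/p)_+-\mu$. If $\sigma\le p$, then $\chi=2-\omega(\sigma)$; if $\sigma>p$, both numbers are negative. In either case $n^{\chi-2}\le\varkappa(n)$.

By (1.3) with $J=n$, we have $\sum\|u_k\|^p\le CR^p$. Hence (4) gives
$$W\le T+CLR^{1+\nu}n^{-\omega(1+\nu)}+CMR^\sigma n^{\chi-2}\le T+C\Theta.\tag{1.9}$$
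We first bound $\Delta$ by $W$, and then bound $T$ by a power of $W$ less than one.

*a) Consequences of failure.* Put $\varphi_k=f(y_k)-\hat f$, and introduce the non-negative quantities
$$D_k=f(y_k)-l_k(y_k),\qquad B_k=f(y_{k-1})-l_k(y_{k-1}),\qquad G_k=|\langle g_k,v_k\rangle|.$$
The vector $y_k-x_k$ is $v_k$ times a number in $[0,2]$. By the smoothness of $f_1$, by (3), and by $\|f_2''(x_k)-H_k\|\le M\|2v_k\|^\mu$, we have $D_k\le CW_k$.

Since $l_k(z_k)\le\hat f$, (1.6) gives
$$l_k(y_k)\le(1-\alpha_k)\big(f(y_{k-1})-B_k\big)+\alpha_k\hat f-n\alpha_kG_k.$$
As $1/(2n)\le\alpha_k\le1/2$, it follows that
$$\varphi_k-\varphi_{k-1}+\alpha_k\varphi_{k-1}+\tfrac12(B_k+G_k)\le D_k.\tag{1.10}$$
In a failed run, $\varphi_0=\Delta$ and all $\varphi_k>3\Delta/4$. Summing (1.10), we obtain
$$\Delta/8+\tfrac12\sum_k(B_k+G_k)\le\sum_kD_k.$$
Also $\varphi_k-\varphi_{k-1}\le D_k$, so $|\varphi_k-\varphi_{k-1}|\le2D_k-(\varphi_k-\varphi_{k-1})$. Altogether,
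$$\Delta+\sum_k\big(|\varphi_k-\varphi_{k-1}|+B_k+D_k+G_k\big)\le CW.\tag{1.11}$$
If $f_2=0$, then $T=0$, and the lemma follows from (1.9) and (1.11). We may therefore assume (1.4).

*b) Chords of the trajectory.* Let $I=[a,b]\in\mathcal I_J$ have length $m=n/J\ge2$ and midpoint $c$. Put
$$y_I=\tfrac12(y_a+y_b),\qquad\delta_I=y_a+y_b-2y_c,\qquad\eta_I=f(y_a)+f(y_b)-2f(y_I)\ge0.$$
We claim that
$$\|\delta_I\|\le3o_I/J,\qquad\sum_{I\in\mathcal I_J}\eta_I\le Cm^2W.\tag{1.12}$$

For $1\le k<n$, (1.6) gives
$$\tilde z_k=y_k+(2n-k)(y_k-y_{k-1}),\qquad\tilde z_{k+1}=y_k+(2n-k)(y_{k+1}-y_k).$$
Expressing $\delta_I$ through the second differences of $(y_k)$, we find
$$\delta_I=\sum_{k=a+1}^{b-1}\tau_k(\tilde z_{k+1}-\tilde z_k),\qquad\tau_k=\frac{\min\{k-a,\,b-k\}}{2n-k}\le\frac m{2n}.\tag{1.13}$$
The numbers $\tau_k$ vanish at $a$ and $b$, increase up to $c$, and then decrease. Their total variation is thus at most $m/n$. Moreover, $\|\tilde z_k-z_a\|\le3o_I$ for $a<k\le b$. Summation by parts proves the first inequality in (1.12).

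For the second, let $1\le i<n$ and $v=\pm v_k$. By convexity and (3),
$$l_{i+1}(y_i+v)+l_i(y_i-v)\le f(y_i+v)+f(y_i-v)\le2f(y_i)+2W_k.$$
The left-hand side equals $2f(y_i)-B_{i+1}-D_i+\langle g_{i+1}-g_i,v\rangle$. Hence
$$|\langle g_{i+1}-g_i,v_k\rangle|\le B_{i+1}+D_i+2W_k.$$
Passing from $g_k$ to $g_c$ one index at a time, we get, for $a<k\le b$,
$$|\langle g_c,v_k\rangle|\le G_k+\sum_{i=a+1}^b(B_i+D_i)+2mW_k.$$
Since $\tilde z_{k+1}-\tilde z_k=(1+\theta_{k+1})u_{k+1}-\theta_ku_k$, (1.13) now yields
$$|\langle g_c,\delta_I\rangle|\le\frac{3m}2\sum_{k=a+1}^b|\langle g_c,v_k\rangle|\le Cm^2\sum_{k=a+1}^b(G_k+B_k+D_k+W_k).$$
Finally, $f(y_I)\ge l_c(y_I)=f(y_c)-D_c+\frac12\langle g_c,\delta_I\rangle$, so
$$\eta_I\le\sum_{k=a+1}^b|\varphi_k-\varphi_{k-1}|+2D_c+|\langle g_c,\delta_I\rangle|.$$
Summing over $I\in\mathcal I_J$ and using (1.11) completes the proof of (1.12).

*c) Approximate convexity of the Hessians.* Add the two inequalities
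$$f_2(y_I\pm v)\le\tfrac12f_2(y_a\pm v)+\tfrac12f_2(y_b\pm v)$$
and expand each term by (3). Since $f_1$ is convex, $f_2(y_a)+f_2(y_b)-2f_2(y_I)\le\eta_I$. Therefore, for all $v$,
$$\big(f_2''(y_I)-\tfrac12H_a-\tfrac12H_b\big)[v]\le\eta_I+2M\|v\|^\sigma.$$
The left-hand side is homogeneous of degree two. On unit vectors it is thus at most
$$\inf_{h>0}(\eta_Ih^{-2}+2Mh^\mu)\le3M^{2/\sigma}\eta_I^{\mu/\sigma}.$$
Replacing $y_I$ by $y_c$, we obtain for $Q_I=H_c-\frac12(H_a+H_b)$ the one-sided bound
$$Q_I[v]\le e_I\|v\|^2,\qquad e_I=3M^{2/\sigma}\eta_I^{\mu/\sigma}+M\|\delta_I\|^\mu.\tag{1.14}$$
Define $s$ by $1/s=1-2/p$. Then $1/s-\mu/\sigma=(2/\sigma)(1-\sigma/p)$ and $1/s-\mu/p=1-\sigma/p$. By (4), (1.12) and (1.3),
$$\|(e_I)_{I\in\mathcal I_J}\|_{\ell_s}\le CM^{2/\sigma}(n^2W)^{\mu/\sigma}J^{2\chi/\sigma}+CMR^\mu w_J^{\mu/p}J^\chi.\tag{1.15}$$

*d) Summation over the scales.* Let $\lambda_I(i)=(1-2|i-c|/m)_+$. Successive linear interpolation at the dyadic points gives
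$$H_i=\Big(1-\frac in\Big)H_0+\frac inH_n+\sum_{J<n}\sum_{I\in\mathcal I_J}\lambda_I(i)Q_I.$$
Choose $i_k$ with $T_k=H_{i_k}[v_k]$. The forms $H_i$ are non-negative, so
$$T\le\sum_k(H_0+H_n)[v_k]+\sum_{J<n}\sum_{I\in\mathcal I_J}\sum_k\lambda_I(i_k)Q_I[v_k].\tag{1.16}$$
The first sum equals $\mathbb E(H_0+H_n)[\sum\varepsilon_kv_k]$. Since $y_0,y_n\in U_{3R}$, (1.4) bounds it by $C(A+MR^\mu)R^2n^{-2}\le C\Theta$.

Now fix $J$, and put $\xi_I=\sum_k\varepsilon_k\lambda_I(i_k)^{1/2}v_k$ for $I\in\mathcal I_J$. Each $k$ has a non-zero coefficient in at most one $\xi_I$. These random vectors are therefore independent, and they have mean zero. By (1.1), the contraction principle and (1.4),
$$\sum_I\mathbb E\|\xi_I\|^p\le\beta\,\mathbb E\Big\|\sum_I\xi_I\Big\|^p\le\beta\,\mathbb E\Big\|\sum_k\varepsilon_kv_k\Big\|^p\le C(R/n)^p.$$
By (1.14) and Hölder's inequality, the contribution of this $J$ to (1.16) is
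$$\sum_I\mathbb E\,Q_I[\xi_I]\le\sum_Ie_I\,\mathbb E\|\xi_I\|^2\le C(R/n)^2\|(e_I)\|_{\ell_s}.$$

It remains to sum (1.15) over $J$. We have
$$\sum_Jw_J^{\mu/p}J^\chi+\Big(\sum_JJ^{2\chi/\sigma}\Big)^{\sigma/2}\le Cn^2\varkappa(n).$$
Indeed, for $\chi>0$ the left-hand side is at most $Cn^\chi$, because $w_J\le(1+\log_2(n/J))^2$. For $\chi<0$ it is bounded, because $w_J\le(1+\log_2J)^2$. For $\chi=0$ it is at most $C\ln^2(en)$, because $2\mu/p\le1$ and $\sigma\le3$.

Since $\mu/\sigma=1-2/\sigma$, we conclude that
$$T\le C\Theta+C\big(MR^\sigma\varkappa(n)\big)^{2/\sigma}W^{1-2/\sigma}.$$
With (1.9) this gives $W\le C\Theta+C\Theta^{2/\sigma}W^{1-2/\sigma}$, and hence $W\le C\Theta$. The lemma follows from (1.11). ∎

**6.** *Proof of Theorem 1.* Put $\rho=\rho(0)$ and $\hat R=4R_*$. We show that each stage begins with
$$y\in U_{3R},\qquad R\le\hat R,\qquad f(y)-f(z)\le\gamma\max\{R,\|z\|\}\quad\forall z\in E.\tag{1.17}$$
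This is clear for the first stage.

If $f(y'')<f(y')-\Delta$, then (1.7) shows that $U_R$ contains no solution. So $4R<4\rho\le\hat R$, and (1.17) is preserved.

Otherwise $f(y')\le\min_{U_{4R}}f+2\Delta$. For any $z$, the point $y'+h(z-y')$ with $h=R/(\|z\|+3R)$ lies in $U_{4R}$. By convexity,
$$f(y')-f(z)\le2\Delta/h\le(\gamma/2)\max\{R,\|z\|\},$$
and again (1.17) is preserved.

All descents in a stage take place within $U_{12R}$. By (1.17) they lower $f$ by at most $12\gamma R=192\Delta$ in total, so there are at most 768 of them. By Lemma 3, a run of length $n$ in this stage can fail only if
$$\gamma\le C_0\,\Theta(n,R)/R,\tag{1.18}$$
where $C_0\ge1$ is a constant. In particular, every stage terminates.

For $t\ge1$, the function $\Theta$ is non-increasing in $t$, while $t^2\Theta$ is non-decreasing in $t$ and $R^{-1-\nu}\Theta$ is non-decreasing in $R$. Fix $t\ge1$, put $\gamma_*=2C_0\Theta(t,\hat R)/\hat R$, and call a stage *early* if it begins with $\gamma\ge\gamma_*$. Since $f'$ vanishes at a solution,
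$$\|f'(0)\|_*\le L\rho^\nu+A\rho+M\rho^{1+\mu}\le\Theta(1,\hat R)/\hat R\le t^2\gamma_*.\tag{1.19}$$
There are consequently at most $1+\log_4(\hat R/\bar R)+2\log_2t$ early stages.

Each stage multiplies $\gamma R^{-\nu}$ by at most $2^{-\nu}$. An early stage followed by $j$ further early stages therefore has
$$\gamma\ge2^{\nu j}\gamma_*(R/\hat R)^\nu\ge2^{\nu j+1}C_0\,\Theta(t,R)/R.$$
Let $t_j=\max\{1,2^{-\nu j/2}t\}$. For $n\ge t_j$ we have $\Theta(n,R)\le2^{\nu j}\Theta(t,R)$, so by (1.18) such runs do not fail. The stage thus costs at most $Ct_j$ calls.

Summing over $j$, we see that the early stages are over after at most $C_1(t+\ln(R_*/\bar R))$ calls. By (1.17), the error is then at most $\gamma_*\hat R=2C_0\Theta(t,\hat R)$.

If $N\ge2C_1\max\{1,\ln(R_*/\bar R)\}$, the choice $t=N/(2C_1)$ gives (1.8). If $N<2C_1$, (1.8) follows from (1.19) and $f(0)-f^*\le\rho\|f'(0)\|_*$. ∎

## 2. Lower bounds and the role of the space.

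**1.** In this section all methods are deterministic and make $N\ge1$ calls, at arbitrary points. We put $m=N+1$ and regard the result of a method as its $m$-th point.

Let $E$ be infinite-dimensional and isomorphic to a uniformly convex space; every UMD space has the latter property /17, 18/. Let $q<\infty$ be the infimum of the cotypes of $E$. We use three known facts.

(i) For each $m$ there are $e_1,\dots,e_m\in E$ with $\|t\|_{\ell_q}\le\|\sum t_ie_i\|\le2\|t\|_{\ell_q}$ for all $t$ /19/.

(ii) There is a constant $\Lambda$ such that, for each $d$, there are linear maps $S:\ell_2^d\to E$ and $P:E\to\ell_2^d$ with $PS=\mathrm{id}$, $\|P\|\le1$, $\|S\|\le\Lambda$ /20, 21/.

(iii) There is an absolute $c_0>0$ with the following property. If $d$ is large enough in terms of $N$, every first-order method in $\ell_2^d$ has error at least $c_0AR^2N^{-2}$ on some convex quadratic function with $\|f''\|\le A$ and $\rho(0)\le R$ /6/.

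**Theorem 2.** *Let $E$ and $q$ be as above, and let $A,M,R>0$. There is $c_1>0$, depending only on $E$, such that every method has:*

*1) error at least $c_1AR^2N^{-2}$ on some convex quadratic function with $\|f''\|\le A$ and $\rho(0)\le R$;*

*2) error at least $c_1MR^\sigma N^{-(\sigma-1+\sigma/q)}$ on some convex $f\in C^{2,\mu}(E)$ with $f''(0)=0$, $M(f)\le M$ and $\rho(0)\le R$. This remains true if each call reveals the germ of $f$, and in particular its Hessian.*

*Proof.* A method applied to functions $F(Px)$, with $P$ from (ii), is a method in $\ell_2^d$. Assertion 1) follows from (iii) with radius $R/\Lambda$.

For 2) we use the resisting oracle of /2/, with a smoothing that avoids the logarithms of /7/. Let $\psi$ vanish for $t\le0$ and satisfy $\psi''(t)=\frac12t_+^2e^{-t}$. Then $\psi\in C^3$, and $1-\psi'(t)=(1+t+t^2/2)e^{-t}$ for $t\ge0$. Hence
$$0\le\psi'\le1,\qquad0\le\psi''\le1-\psi',\qquad|\psi'''|\le1-\psi',\qquad t_+-3\le\psi(t)\le t_+.$$
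Given a permutation $i_1,\dots,i_m$ and signs $\theta_k$, define on $\ell_\infty^m$
$$h_k(t)=\theta_kt_{i_k}-k,\qquad F_m=h_m,\qquad F_k=h_k+\psi(F_{k+1}-h_k).$$
These functions are convex, $F_k\le\max_{j\ge k}h_j$, and $F_1\ge h_m-3m$.

Along a direction of unit norm, put $b=F_{k+1}'-h_k'$. Then
$$F_k'=(1-\psi')h_k'+\psi'F_{k+1}',\qquad F_k''=\psi'F_{k+1}''+\psi''b^2,$$
$$F_k'''=\psi'F_{k+1}'''+3\psi''bF_{k+1}''+\psi'''b^3.$$
Backward induction gives $|F_k'|\le1$, $0\le F_k''\le4$ and $|F_k'''|\le32$.

Fix a convex $\zeta\in C^3$ equal to $0$ for $t\le0$ and to $t-1$ for $t\ge2$, and put $F=\zeta(F_1+6m)$. By polarization, $F''$ and $F'''$ are bounded by absolute constants. Hence $M(F)\le C_2$, with $C_2$ absolute.

By the Hahn–Banach theorem, the coordinate functionals in (i) extend to a map $P:E\to\ell_\infty^m$ of norm at most one. Put
$$\delta=R/(12m^{1+1/q}),\qquad f(x)=C_2^{-1}M\delta^\sigma F(Px/\delta).$$
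Then $f$ is convex and non-negative, and $M(f)\le M$. It vanishes at $-6m\delta\sum_k\theta_ke_{i_k}$, so $\rho(0)\le R$. Near zero $F_1=h_1$ and $f$ is affine, so $f''(0)=0$.

Let $x$ be the $k$-th point of the method, and $t=Px/\delta$. Choose $i_k$ to maximize $|t_i|$ among the unused indices, and choose $\theta_k$ so that $\theta_kt_{i_k}=|t_{i_k}|$. For $k<m$, whatever the later choices, $F_{k+1}(t)\le h_k(t)-1$. Thus $F_k=h_k$ near $t$, and the germ of $f$ at $x$ does not depend on those choices.

At the last point $h_m\ge-m$, so $F\ge2m-1\ge m$. The error is at least $C_2^{-1}M\delta^\sigma m$, as required. ∎

**Corollary.** *Let $E$ be an infinite-dimensional UMD space, $q$ the infimum of its cotypes, and $2<\sigma\le3$. Consider the convex $f\in C^{2,\sigma-2}(E)$ with $\rho(0)\le1$, $\|f''(0)\|\le1$ and $M(f)\le1$. The supremum of those $a$ for which deterministic first-order methods guarantee an error $O(N^{-a})$ on this class is*
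$$\min\{\sigma-1+\sigma/q,\ 2\}.$$
*If $E$ has cotype $q$ (as $L_q$ and $S_q$ do) and $\sigma\ne3q/(q+1)$, the upper and lower bounds agree up to a factor independent of $N$.*

*Proof.* Apply Theorem 2, and apply Theorem 1 with $\bar R=1$ and any $p>q$. If $E$ has cotype $q$, take $p=q$. ∎

**2.** Condition (1.2) cannot be omitted from Theorem 1. The example below combines two classical constructions: a James-type norm on a tree, and interpolation with Hilbert space (see /18/).

**Theorem 3.** *Let $2<p<\infty$ and $r=p/(p-1)$. There is a separable $r$-smooth space in which, for all $A,R>0$, every deterministic first-order method making $N$ calls has error at least*
$$\tfrac1{288}AR^2(N+1)^{-1-2/p}$$
*on some convex quadratic function with $\|f''\|\le A$ and $\rho(0)\le R$.*

*Proof.* Let $\mathcal H$ be the Hilbert sum of copies $\mathcal H_\tau$ of complex $\ell_2$, indexed by all finite sequences $\tau$ of positive integers, including the empty one. For $\tau$ of length $k-1$, partition the unit sphere of $\mathcal H_\tau$ into non-empty sets $\Sigma_{\tau,i}$, $i=1,2,\dots$, of diameter at most $2^{-k}$.

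Call $(a_k)_{k\ge1}$ a *chain* if $a_k\in\Sigma_{(i_1,\dots,i_{k-1}),\,i_k}$ for some sequence $(i_k)$, and put $a_0=0$. Chains are orthonormal, and every unit vector of every $\mathcal H_\tau$ belongs to a chain. Therefore
$$\|x\|_X=\sup_{\text{chains}}\Big(\sum_{k\ge1}|(x,a_k-a_{k-1})|^2\Big)^{1/2}$$
is a norm on $\mathcal H$, and $\|x\|_X\le2\|x\|_{\mathcal H}$. Let $X$ be the completion in this norm. Let $E$ be the complex interpolation space $[X,\mathcal H]_{2/p}$, regarded as a real space.

By the standard properties of the complex method /22, Chapters 4 and 5/, $\mathcal H$ is dense in $E$, and
$$\|x\|_X\le2\|x\|_E,\qquad\|x\|_E\le\|x\|_X^{1-2/p}\|x\|_{\mathcal H}^{2/p}.\tag{2.1}$$
The map $(x,y)\mapsto(x+y,x-y)$ has norm at most $2$ on $X\oplus_\infty X$ and norm $\sqrt2$ on $\mathcal H\oplus_2\mathcal H$. Its norm on the interpolated space $E\oplus_pE$ is thus at most $2^{1/r}$. So $E$ is uniformly convex and hence reflexive.

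The same bound for the adjoint map says that $V=\|\cdot\|_*^r/r$ satisfies
$$V(\varphi+g)+V(\varphi-g)-2V(\varphi)\le2\|g\|_*^r/r.$$
Being convex, $V$ is then differentiable, with first-order remainder at most $2\|g\|_*^r/r$. For $\|h\|_*=\|g\|_*$, convexity gives
$$\langle h,V'(\varphi+g)-V'(\varphi)\rangle\le V(\varphi+g+h)-V(\varphi)-\langle g+h,V'(\varphi)\rangle\le8\|g\|_*^r.$$
Thus $E$ is $r$-smooth.

For $a\in\mathcal H_\tau$, the functional $\operatorname{Re}(\cdot,a)$ extends continuously to $E$, and the extension is real-linear in $a$. Given a chain, put $\pi_k=\operatorname{Re}(\cdot,a_k)$ and
$$F(x)=\tfrac12(\pi_1(x)-1)^2+\tfrac12\sum_{k=2}^m(\pi_k(x)-\pi_{k-1}(x))^2.$$
By (2.1), $\|F''\|\le4$. The function $F$ vanishes at $x^*=a_1+\dots+a_m$.

To estimate $\|x^*\|_X$, take any chain $(a_k')$. Let $j$ be the first index with $i_j'\ne i_j$, or $j=m+1$ if there is none among the first $m$. The numbers $b_k=(x^*,a_k')$ satisfy $|b_k-1|\le2^{-k}$ for $1\le k<j$, while $|b_j|\le1$ and $b_k=0$ for $k>j$. Hence $\sum_k|b_k-b_{k-1}|\le6$. So $\|x^*\|_X\le6$, and (2.1) gives $\|x^*\|_E\le6m^{1/p}$.

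We choose the chain as the method runs. When its $k$-th point is known, take a unit vector $a_k\in\mathcal H_{(i_1,\dots,i_{k-1})}$ such that $\pi_k$ vanishes at the first $k$ points. This determines $i_k$. At the $k$-th point, all terms of $F$ with index greater than $k$ then vanish, together with their gradients. The oracle's answer therefore does not depend on later choices.

At the last point $\pi_m=0$. The $m$ expressions squared in $F$ then sum to $-1$, so $F\ge1/(2m)$. It remains to rescale to $f(x)=\frac14A\delta^2F(x/\delta)$, with $\delta=R/(6m^{1/p})$. ∎

Two questions are left open: whether a logarithm is needed at $\sigma=3p/(p+1)$, and what the exact joint dependence on $A$ and $M$ is above that value.

## REFERENCES

1. NEMIROVSKII A.S. and NESTEROV YU.E., Optimal methods of smooth convex minimization, U.S.S.R. Comput. Maths. Math. Phys., 25, No. 2, 21–30, 1985.
2. GUZMÁN C. and NEMIROVSKI A., On lower complexity bounds for large-scale smooth convex optimization, J. Complexity, 31, 1–14, 2015.
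3. NESTEROV YU., Universal gradient methods for convex optimization problems, Math. Program., 152, 381–404, 2015.
4. LAN G., Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization, Math. Program., 149, 1–45, 2015.
5. MARTÍNEZ-RUBIO D., BULLINS B., GUZMÁN C. and MOLINA M., Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization, arXiv:2609.21880, 2026.
6. NEMIROVSKY A.S., Information-based complexity of linear operator equations, J. Complexity, 8, 153–175, 1992.
7. CONTRERAS J.P., GUZMÁN C. and MARTÍNEZ-RUBIO D., Non-Euclidean high-order smooth convex optimization, arXiv:2411.08987, 2024.
8. ENE A., NGUYEN H.L. and VLADU A., Adaptive gradient methods for constrained convex optimization and variational inequalities, arXiv:2007.08840, 2020.
9. KOVALEV D., SGD with adaptive preconditioning: unified analysis and momentum acceleration, arXiv:2506.23803, 2025.
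10. XIE S., WANG T., WU B. and LI Z., A tale of two geometries: adaptive optimizers and non-Euclidean descent, arXiv:2511.20584, 2025.
11. CHEN Y., LAN G., OUYANG Y. and ZHANG W., Fast bundle-level methods for unconstrained and ball-constrained convex optimization, Comput. Optim. Appl., 73, 159–199, 2019.
12. KIM D. and FESSLER J.A., Optimized first-order methods for smooth convex minimization, Math. Program., 159, 81–107, 2016.
13. MARTÍNEZ-RUBIO D. and GUZMÁN C., Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates, arXiv:2609.20701, 2026.
14. FOSTER D.J., RAKHLIN A. and SRIDHARAN K., ZigZag: a new approach to adaptive online learning, Proc. Conf. on Learning Theory, 2017.
15. DUCHI J., HAZAN E. and SINGER Y., Adaptive subgradient methods for online learning and stochastic optimization, J. Mach. Learn. Res., 12, 2121–2159, 2011.
16. HYTÖNEN T. and VERAAR M., R-boundedness of smooth operator-valued functions, Integral Equations Operator Theory, 63, 373–402, 2009.
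17. HYTÖNEN T., VAN NEERVEN J., VERAAR M. and WEIS L., Analysis in Banach spaces, Vols. I and II, Springer, 2016 and 2017.
18. PISIER G., Martingales in Banach spaces, Cambridge Univ. Press, 2016.
19. MAUREY B. and PISIER G., Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach, Studia Math., 58, 45–90, 1976.
20. FIGIEL T. and TOMCZAK-JAEGERMANN N., Projections onto Hilbertian subspaces of Banach spaces, Israel J. Math., 33, 155–171, 1979.
21. PISIER G., Holomorphic semi-groups and the geometry of Banach spaces, Ann. of Math., 115, 375–392, 1982.
22. BERGH J. and LÖFSTRÖM J., Interpolation spaces: an introduction, Springer, 1976.
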